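\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\If}{I_{\mathrm{full}}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Community Detection in the Hypergraph SBM:\\ Sharp Thresholds for Robust Recovery from the Similarity Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

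\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of two communities in the $d$-uniform hypergraph stochastic block model from the similarity matrix $W$, which counts the hyperedges through each pair of vertices. For fixed $d$ and logarithmic degrees, Gaudio and Joshi proved that a semidefinite program (SDP) reaches the min-bisection threshold, even after monotone changes to the entries of $W$. Bresler, Guo, and Polyanskiy later showed that this threshold can be beaten when $W$ is unaltered.

We extend the SDP guarantee to every $2\le d\le n/2$ and every density. We also prove a matching lower bound: below the min-bisection threshold, no estimator withstands monotone changes. We then let the adversary edit hyperedges as well as entries. We determine the resulting information-theoretic threshold, which is strictly higher for fixed $d\ge4$, and attain it in polynomial time by adding odd clique inequalities to the SDP. Both lower bounds hold for $d=o(n/\log n)$, under a sparsity condition that allows polynomial degrees.
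\end{abstract}

\section{Introduction}
Many networks record interactions among groups rather than pairs. A standard way to find communities in such data is to replace each group by a clique and run a graph algorithm. We study the limits of this approach in the hypergraph stochastic block model (HSBM) \cite{GD14}.

Let $n=2N$, $2\le d\le N$ and $0\le q<p\le1$, and write $k=d-1$ throughout. A uniformly random $\sigma\in\{\pm1\}^n$ with zero sum splits $[n]$ into communities $V_+$ and $V_-$. A $d$-set is \emph{pure} if it lies in one community and \emph{mixed} otherwise. Given $\sigma$, the hypergraph $G$ contains each pure set with probability $p$ and each mixed set with probability $q$, independently. An estimator achieves \emph{exact recovery} if it returns $\pm\sigma$ with probability $1-o(1)$.

\begin{definition}[\textbf{Similarity matrix}]
For $e\subseteq[n]$, let $K^e$ be the $n\times n$ adjacency matrix of the clique on $e$. The similarity matrix of $G$ is $W=\sum_{e\in G}K^e$.
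\end{definition}

The best understood case is the \emph{logarithmic regime}, in which $d$ and $\alpha>\beta>0$ are fixed and $(p,q)=(\alpha,\beta)\log n/\binom{n-1}{k}$. Kim, Bandeira, and Goemans \cite{KBG18} located the threshold for exact recovery from $G$ at $\If=1$, and the threshold of the min-bisection estimator on $W$ at $I=1$, where
\begin{equation}\label{eq:I}
\If=\frac{(\sqrt\alpha-\sqrt\beta)^2}{2^k},\qquad
I=\max_{t\ge0}\frac1{2^k}\Big[\alpha(1-e^{-kt})+\beta\sum_{r=1}^k\binom kr\big(1-e^{(2r-k)t}\big)\Big].
\end{equation}
They conjectured that an SDP relaxation of min-bisection succeeds whenever $I>1$, and Gaudio and Joshi \cite[Theorem 1]{GJ23} proved it. Bresler, Guo, and Polyanskiy \cite{BGP24} then showed that $G$ can be reconstructed from $W$ in this regime. The information-theoretic threshold given $W$ is therefore $\If=1$, and the SDP is suboptimal for $d\ge4$.

Reconstruction reads the hyperedges off the cliques of $W$, so it depends on the fine structure of the input. The SDP does not: as shown in \cite{GJ23}, it tolerates the first of the following adversaries.

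\begin{definition}[\textbf{Monotone adversaries}]
An adversary sees $(\sigma,G)$ and gives the estimator a symmetric matrix $\tW$.
\begin{enumerate}
\item An \emph{entry adversary} must satisfy $\sigma_i\sigma_j(\tW_{ij}-W_{ij})\ge0$ for all $i,j$.
\item A \emph{two-stage adversary} first adds any pure hyperedges and deletes any mixed ones. It then acts as an entry adversary on the new similarity matrix.
\end{enumerate}
\end{definition}

Deleting a mixed hyperedge also lowers entries inside the communities, so it is not a move of the entry adversary. The effect of hyperedge edits was left open in \cite[Section 5]{GJ23}. Moreover, all of the results above assume that $d$ is fixed, although $W$ is most attractive as a summary when $d$ is large. This leads to two questions.
\begin{center}
\emph{Does the SDP reach the min-bisection threshold when the hyperedge size grows?}\\[2pt]
\emph{What are the limits of recovery against these adversaries, and can they be reached efficiently?}
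\end{center}

\subsection{Our Contributions}
Theorem~\ref{thm:entry} extends the SDP theorem of \cite{GJ23} to arbitrary sequences $d,p,q$. It also shows, in a wide range of parameters, that the SDP is optimal among all estimators that tolerate an entry adversary. In the logarithmic regime, monotone changes to $O(\log n)$ entries already erase the whole gain of \cite{BGP24} over the SDP.

Theorem~\ref{thm:two} determines the threshold against a two-stage adversary in the same range, and attains it in polynomial time. In the logarithmic regime this threshold is $J=1$, where
\begin{equation}\label{eq:J}
J=\max_{t\ge0}\frac1{2^k}\Big[\alpha(1-e^{-kt})+\beta\sum_{k/2<r\le k}\binom kr\big(1-e^{(2r-k)t}\big)\Big].
\end{equation}
The algorithm adds linear constraints to the SDP. For every fixed $d\ge3$, the original SDP is not tight down to $J=1$ (Proposition~\ref{prop:need}). Table~\ref{tab} summarizes the logarithmic regime.

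\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|l|}
\hline
Adversary & Threshold & Algorithm & Lower bound\\
\hline\hline
None & $\If=1$ & via reconstruction \cite{BGP24} & \cite{KBG18}\\
Entry & $I=1$ & SDP \cite{GJ23} & Theorem~\ref{thm:entry}\\
Two-stage & $J=1$ & Theorem~\ref{thm:two} & Theorem~\ref{thm:two}\\
\hline
\end{tabular}
\caption{Information-theoretic thresholds given the similarity matrix in the logarithmic regime. Our theorems extend the last two rows to growing $d$ and to higher degrees.}\label{tab}
\end{table}

\paragraph*{Organization}
Section~\ref{sec:results} states the results. Sections~\ref{sec:sdp} and~\ref{sec:lower} derive the upper and lower bounds from a few intermediate statements, which are proved in the appendices. Section~\ref{sec:disc} discusses what remains open.

\subsection{Further Related Work}
\paragraph{Recovery from the similarity matrix.}
Lee, Kim, and Chung \cite{LKC20} give SDP guarantees at general densities, up to constants depending on $d$. The guarantees of \cite{GJ23} were extended to multilayer models \cite{AAKL23} and non-uniform models \cite{Wan23}. The density at which a random hypergraph can be reconstructed from $W$ was found in \cite{BGPY25}. These works assume bounded hyperedge sizes.

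\paragraph{Semirandom models.}
The robustness of SDPs to monotone changes goes back to Feige and Kilian \cite{FK01}. For graphs with two equal communities, such changes leave the exact recovery threshold in place, since an SDP attains it \cite{HWX16}. Moitra, Perry, and Wein \cite{MPW16} showed that they do move the weak recovery threshold. For similarity matrices with $d\ge4$, we find that they move the exact recovery threshold.

\paragraph{Techniques.}
Our dual certificate has the form used in \cite{HWX16,GJ23}. The added constraints are the classical odd clique inequalities for cuts \cite{BM86}. The comparison of closed walks in Appendix~\ref{app:norm} is due to Bandeira and van Handel \cite{BvH16}, and was adapted to Wishart-type matrices in \cite{CHZ22}. Exchanging two atypical vertices is the usual obstruction to exact recovery \cite{ABH16}. The main new steps are the reweighting in Lemma~\ref{lem:compare}, the reduction of Theorem~\ref{thm:norm} to random signs, and the coupling in Lemmas~\ref{lem:absorb} and~\ref{lem:couple}.

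\subsection{Notation}
We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The indicator vector of $F$ is $\one_F$, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n,d,p,q$, unless $d$ is declared fixed. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

Let $X^*=\sigma\sigma^\top$, and let $\Pi$ be the orthogonal projection onto $\{\one,\sigma\}^\perp$. The probability of the hyperedge $e$ is $p_e\in\{p,q\}$, and $\Delta=\sum_{e\ni i}p_e$ is the expected degree. The \emph{margin} of $i$ in $e$ is $h_i(e)=\sigma_i\sum_{j\in e\setminus\{i\}}\sigma_j$.

\section{Main Results}\label{sec:results}
The parameters $d,p,q$ may depend on $n$. Index $1$ refers to the entry adversary and index $2$ to the two-stage adversary. Set
\[
a_1=(p-q)\binom{N-1}{k},\qquad a_2=p\binom{N-1}{k},\qquad b=q\binom{n-1}{k}.
\]
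Let $\chi_1(x)=e^x-1-x$ and $\chi_2(x)=e^{x_+}-1$, and let $S$ be a sum of $k$ independent uniform signs. For $j=1,2$ define
\[
B_j(t)=b\,\E\chi_j(tS),\qquad
\Lambda_j=\sup_{t>0}\frac{a_j(1-e^{-kt})}{\log n+B_j(t)}.
\]
For instance, $B_1(t)=b(\cosh^kt-1)$. The two thresholds will be $\Lambda_1=1$ and $\Lambda_2=1$.

\begin{algorithm}[ht]
\caption{SDP with odd clique inequalities}
\begin{algorithmic}[1]
\Require A symmetric matrix $\tW$ and an integer $\ell\ge1$
\State Find an optimal solution $\hat X$ of the program $\SDP_\ell$:
\[
\begin{aligned}
\max\ \ip{\tW}{X}\quad\text{subject to}\quad&X\succeq0,\quad \one^\top X\one=0,\quad X_{ii}=1\ \text{ for all }i,\\
&\one_F^\top X\one_F\ge1\ \text{ for all }F\subseteq[n]\text{ of odd size at most }\ell.
\end{aligned}
\]
\State Output the signs of a leading eigenvector of $\hat X$.
\end{algorithmic}
\end{algorithm}

The matrix $X^*$ is always feasible, and $\SDP_1$ is the program of \cite{KBG18,GJ23}. Only the lower bounds use the following condition.

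\begin{assumption}\label{as}
$d=o(n/\log n)$ and $p\Delta\to0$.
\end{assumption}

For fixed $d$, the second requirement reads $\Delta=o(n^{(d-1)/2})$. If $d\to\infty$ and $d=o(n/\log n)$, it holds for every $\Delta=n^{O(1)}$.

\begin{theorem}[\textbf{Entry adversary}]\label{thm:entry}
Fix $\eps\in(0,1)$, and let $2\le d\le n/2$.
\begin{enumerate}
\item[(a)] If $\Lambda_1\ge1+\eps$, then w.h.p.\ $X^*$ is the unique optimum of $\SDP_1$ for every $\tW$ that an entry adversary can produce.
\item[(b)] If $\Lambda_1\le1-\eps$ and Assumption~\ref{as} holds, there is a randomized entry adversary against which every estimator fails with probability at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Two-stage adversary}]\label{thm:two}
For each $\eps\in(0,1)$ there is $d_0=d_0(\eps)$ such that the following holds for $2\le d\le n/2$.
\begin{enumerate}
\item[(a)] Suppose that $\ell\ge d$ or $d>d_0$. If $\Lambda_2\ge1+\eps$, then w.h.p.\ $X^*$ is the unique optimum of $\SDP_\ell$ for every $\tW$ that a two-stage adversary can produce.
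\item[(b)] If $\Lambda_2\le1-\eps$ and Assumption~\ref{as} holds, there is a randomized two-stage adversary against which every estimator fails with probability at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

The choice $\ell=d_0$ gives a program of polynomial size that works for all $d$. When $d\to\infty$, the original program $\SDP_1$ suffices.

\begin{corollary}
In the logarithmic regime, exact recovery against entry adversaries is possible in polynomial time if $I>1$ and impossible if $I<1$. Against two-stage adversaries, it is possible in polynomial time if $J>1$ and impossible if $J<1$.
\end{corollary}
\begin{proof}
Here $b=\beta\log n$, $a_1\sim2^{-k}(\alpha-\beta)\log n$ and $a_2\sim2^{-k}\alpha\log n$. The function $[a_j(1-e^{-kt})-B_j(t)]/\log n$ tends to the function maximized in \eqref{eq:I} for $j=1$, and in \eqref{eq:J} for $j=2$. The supremum defining $\Lambda_j$ is attained at a point independent of $n$. Hence $\lim\Lambda_1-1$ has the sign of $I-1$, and $\lim\Lambda_2-1$ has the sign of $J-1$.
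\end{proof}

For $d\le3$ we have $J=I=\If$, and for $d\ge4$ we have $J<I<\If$. Indeed, keeping only $r=k$ in \eqref{eq:I} gives $\If$. For $d\ge4$ and $t>0$ the remaining terms have a negative sum, while the terms omitted in \eqref{eq:J} are positive. The concave function in \eqref{eq:J} has derivative $2^{-k}k(\alpha-\rho_d\beta)$ at zero, where $\rho_d=\binom{d-2}{\lfloor(d-1)/2\rfloor}$. So if $\alpha\le\rho_d\beta$, then $J=0$ and a two-stage adversary prevents recovery however large $I$ is.

\begin{remark}
If $X^*$ is the unique optimum of $\SDP_\ell$ or of min-bisection, it stays so after the moves of an entry adversary. Under Assumption~\ref{as}, it follows that $\Lambda_1=1$ is the min-bisection threshold for the unaltered $W$, so the conjecture of \cite{KBG18} holds for growing $d$. Likewise, $\Lambda_2=1$ is the threshold of min-bisection and of the programs in Theorem~\ref{thm:two}(a) under hyperedge edits alone. This answers the second question in \cite[Section 5]{GJ23} for these estimators.
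\end{remark}

Our last result shows that the original program has to be strengthened.

\begin{proposition}\label{prop:need}
For each fixed $d\ge3$ there are $\alpha>\beta>0$, with $J$ arbitrarily large, for which the following holds in the logarithmic regime. W.h.p., one can delete mixed hyperedges so that $X^*$ is not optimal for $\SDP_1$.
\end{proposition}

\section{Analysis of the SDP Relaxation}\label{sec:sdp}
We treat both adversaries together, and drop the index from $a,\chi,B,\Lambda$. Condition on $\sigma$ and put $\mu=ka$.

\paragraph*{Removing the adversary.}
The most harmful set of deletions depends on the competing solution $X$. We avoid this dependence by building one matrix $U=\sum_{e\in G}U^e$ that is less favorable to $X^*$ than every possible $\tW$. It is used only in the analysis.

For the entry adversary, let $U^e=K^e$. For the two-stage adversary, do the same unless $e$ is mixed and the communities split it into sides $P,Q$ of sizes $m>r\ge1$. In that case, obtain $U^e$ from $K^e$ by giving the pairs inside $P$ the weight
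\[
\theta=\frac r{m-1}\quad\text{if }\ell\ge d,\qquad\qquad \theta=\frac rm\quad\text{if }\ell<d .
\]

\begin{lemma}\label{lem:compare}
For every $\tW$ the adversary can produce and every feasible $X$,
\[
\ip{\tW}{X^*-X}\ge\ip{U}{X^*-X}.
\]
\end{lemma}

\paragraph*{The diagonal of the certificate.}
Let $D$ be diagonal with $D_i=\sum_jU_{ij}\sigma_i\sigma_j$. Off the diagonal, $\E U$ takes one value $p'\ge0$ within communities and another value $q'$ across them. Thus $\Pi(\E U)\Pi=-p'\Pi$.

\begin{lemma}\label{lem:margin}
Under the hypotheses of Theorem~\ref{thm:entry}(a) or~\ref{thm:two}(a), there is $\eta=\eta(\eps)>0$ such that $\min_iD_i+p'\ge\eta\mu$ w.h.p. Moreover,
\begin{equation}\label{eq:scales}
\Delta\ge\log n,\qquad\mu\ge k\log n,\qquad2\mu^2\ge k\Delta\log n .
\end{equation}
\end{lemma}

\paragraph*{Spectral norm concentration.}
For fixed $d$ we use \cite[Theorem 4]{LKC20}. It states that if hyperedges appear independently with probabilities at most $p$, and $n\binom{n-2}{d-2}p\gtrsim\log n$, then $\|W-\E W\|^2\lesssim n\binom{n-2}{d-2}p$ w.h.p. For growing $d$ we need explicit dependence on $d$, and it is important to project out $\one$ and $\sigma$ first.

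\begin{theorem}\label{thm:norm}
There is an absolute constant $C$ such that, for all $2\le d\le n/2$ with $\Delta\ge\log n$,
\[
\E\|\Pi(U-\E U)\Pi\|\le C\big(\sqrt{\Delta(d+\log n)}+d\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:entry}(a) and~\ref{thm:two}(a)]
We first show that $\|\Pi(U-\E U)\Pi\|/\mu\to0$ in probability. By passing to subsequences, assume that $d\to\infty$ or that $d$ is fixed. In the first case, Theorem~\ref{thm:norm} and \eqref{eq:scales} bound the expected ratio by $O(k^{-1/2}+(\log n)^{-1/2})$. In the second, split $G$ into $d+1$ hypergraphs according to $|e\cap V_+|$. Each of the four community blocks of $U$ is a combination, with coefficients in $[0,1]$, of the corresponding blocks of their similarity matrices. The cited bound gives $\|U-\E U\|=O(\sqrt\Delta)=o(\mu)$ w.h.p.

Together with Lemma~\ref{lem:margin}, this yields $\Pi(D-U)\Pi\succeq\frac12\eta\mu\,\Pi$ w.h.p. A feasible $X$ satisfies $X\one=0$, and $(D-U)\sigma=0$ by construction. Therefore
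\[
\ip{U}{X^*-X}=\ip{D-U}{X}=\ip{\Pi(D-U)\Pi}{X}\ge\tfrac12\eta\mu\tr(\Pi X\Pi).
\]
The right side is positive unless the range of $X$ is spanned by $\sigma$, which forces $X=X^*$. Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\section{Analysis of the Lower Bounds}\label{sec:lower}
Suppose that $\Lambda\le1-\eps$ and that Assumption~\ref{as} holds. We construct two instances whose labels differ at two vertices, together with a matrix $\tW$ that the adversary can produce from either.

\paragraph*{Particles and links.}
Put $\lambda_p=-\log(1-p)$ and $\lambda_q=-\log(1-q)$. Place independent Poisson numbers of \emph{signal} and \emph{noise} particles on the $d$-sets, at the following rates.
\begin{itemize}
\item Entry adversary: signal at rate $\lambda_p-\lambda_q$ on pure sets, and noise at rate $\lambda_q$ on all sets.
\item Two-stage adversary: signal at rate $\lambda_p$ on pure sets, and noise at rate $\lambda_q$ on mixed sets.
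\end{itemize}
In both cases the occupied sets have the law of $G$.

For $u\in V_+$ and $v\in V_-$, let $\Omega_\pm=V_\pm\setminus\{u,v\}$. The \emph{link with center $u$} consists of the particles that contain $u$ but not $v$, viewed as $k$-subsets of $\Omega_+\cup\Omega_-$. The link with center $v$ is defined in the same way. A \emph{tilt} multiplies the intensity $\nu$ of a link by a function $w\ge0$ of the kind of particle and of the margin $h$ of the center. Its \emph{cost} is $\int(w\log w-w+1)\,d\nu$.

\begin{lemma}[\textbf{Cheap tilts are invisible}]\label{lem:tilt}
Fix $C,\delta>0$, and let $w\le C$ have cost at most $(1-\delta)\log n$. Choose $(u,v)\in V_+\times V_-$ uniformly and tilt both links by $w$. The resulting law of $(\sigma,G)$ is within $o(1)$ of the HSBM in total variation.
\end{lemma}

\paragraph*{Making two links comparable.}
We will tilt until the center has more weight toward the wrong community than toward its own. The adversary needs more than this: it needs an entrywise comparison of rows. This is delicate when $d$ or $\Delta$ is large, because the hyperedges of a link then overlap heavily. The next lemma turns a small surplus in total size into entrywise domination.

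\begin{lemma}[\textbf{Absorption}]\label{lem:absorb}
Fix $c,\eta>0$, and let $|\Omega|=N-1$ and $k=o(n)$. Let $m\ge c\log n$, and let $0\le s_i\le s_i'\le k$ be finitely many integers with $T=\sum_i(s_i'-s_i)\ge(1+\eta)km$. Consider two families, each made of independent uniform subsets of $\Omega$ of prescribed sizes:
\begin{enumerate}
\item[(i)] sets $g_i$ of sizes $s_i$, together with sets $f_1,\dots,f_m$ of size $k$;
\item[(ii)] sets $g_i'$ of sizes $s_i'$.
\end{enumerate}
They can be coupled so that $\sum_i\one_{g_i}+\sum_j\one_{f_j}\le\sum_i\one_{g_i'}$ entrywise w.h.p.
\end{lemma}

Let $\mathcal Q_+$ and $\mathcal Q_-$ be the laws of a tilted link whose center has label $+1$ and $-1$, respectively. The entry adversary retains all particles, while the two-stage adversary may discard noise particles. Let $R^\pm$ be the sum of the indicator vectors of the retained particles under $\mathcal Q_\pm$.

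\begin{lemma}\label{lem:couple}
For large $n$, there are a tilt $w\le C(\eps)$ of cost at most $(1-\eps/5)\log n$, a rule for discarding, and a coupling of $\mathcal Q_+$ with $\mathcal Q_-$ such that w.h.p.
\begin{equation}\label{eq:order}
R^+\le R^-\ \text{ on }\Omega_+,\qquad R^-\le R^+\ \text{ on }\Omega_- .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:entry}(b) and~\ref{thm:two}(b)]
Draw $\sigma,u,v$ uniformly, and let $\sigma'$ exchange the labels of $u$ and $v$. Sets containing neither or both of $u,v$ have the same rates under $\sigma$ and $\sigma'$. Give them the same particles in two hypergraphs $G$ and $G'$. Draw the links of $u$ in $(G,G')$ from the coupling of Lemma~\ref{lem:couple}. Independently, draw the links of $v$ in $(G',G)$ from the same coupling. The construction is symmetric in $(\sigma,G)$ and $(\sigma',G')$. By Lemma~\ref{lem:tilt}, each of them is within $o(1)$ of the HSBM.

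The probability that two particles of one link coincide is $O(\sum_{e\ni u}p_e^2)=O(p\Delta)=o(1)$. So w.h.p.\ the particles of each link are distinct hyperedges, and \eqref{eq:order} holds at both $u$ and $v$. On this event, let $W^\circ$ and $W^{\circ\prime}$ be the similarity matrices of $G$ and $G'$ after discarding. Define
\[
\tW_{ij}=\begin{cases}\min(W^\circ_{ij},W^{\circ\prime}_{ij})&\text{if }\sigma_i\ne\sigma_j\text{ and }\sigma'_i\ne\sigma'_j,\\ \max(W^\circ_{ij},W^{\circ\prime}_{ij})&\text{otherwise.}\end{cases}
\]
This is a legal output for both instances. To see it, we need only check a pair that lies within a community in one instance and across communities in the other. Such a pair joins $u$ or $v$ to $\Omega_+\cup\Omega_-$. By \eqref{eq:order}, its entry in the former instance is at most its entry in the latter. Taking the maximum thus raises the within-community entry and leaves the other unchanged.

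Given $(\sigma,G)$, the adversary samples the rest of the construction from its conditional law and outputs $\tW$. If that law is undefined or the good event fails, it outputs $W$. On the good event, symmetry makes any estimator equally likely to return $\pm\sigma$ and $\pm\sigma'$. These outcomes are disjoint, so the success probability is at most $1/2+o(1)$.
\end{proof}

In the logarithmic regime the four links contain $O(\log n)$ particles w.h.p., so $\tW$ differs from $W$ in only $O(\log n)$ entries.

\section{Discussion and future work}\label{sec:disc}
An unaltered similarity matrix can carry more information than min-bisection extracts. Our results show that this extra information does not survive monotone changes. Three questions are not settled here.
\begin{enumerate}
\item What are the sharp thresholds outside Assumption~\ref{as}? The SDP guarantees still hold when $p$ is constant or $d$ is linear in $n$, but we do not claim that they are sharp there.
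\item Our lower bounds for general estimators use entry changes. What can be done efficiently from the similarity matrix when only hyperedges are edited?
\item Does the spectral algorithm of \cite{GJ23} reach $\Lambda_1=1$ on the unaltered matrix when $d$ grows?
\end{enumerate}

\appendix

\section{Proofs from Section~\ref{sec:sdp}: Analysis of the SDP Relaxation}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $Z_{ij}=1-\sigma_i\sigma_jX_{ij}$, so that $(X^*-X)_{ij}=\sigma_i\sigma_jZ_{ij}$. Since $|X_{ij}|\le1$, we have $Z_{ij}\ge0$. Hence entry changes and added pure hyperedges can only increase $\ip{\tW}{X^*-X}$. It remains to show, for the two-stage adversary and mixed $e$, that
\begin{equation}\label{eq:local}
\ip{U^e}{X^*-X}\le\min\big\{0,\ip{K^e}{X^*-X}\big\}.
\end{equation}
If $e$ is split evenly, then $U^e=K^e$ and the left side is $-\one_e^\top X\one_e\le0$.

Otherwise let $Z_P$, $Z_Q$ and $Z_{PQ}$ be the sums of $Z_{ij}$ over unordered pairs inside $P$, inside $Q$, and between them. The left side of \eqref{eq:local} is $2(\theta Z_P+Z_Q-Z_{PQ})$. As $\theta\le1$, it is at most $\ip{K^e}{X^*-X}$. We show that it is also nonpositive.

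Suppose $\ell\ge d$. Let $F$ consist of $Q$ and $r+1$ vertices of $P$. Then $|F|=2r+1\le d$, so $\one_F^\top(X^*-X)\one_F=1-\one_F^\top X\one_F\le0$. Averaging over the choice of $F$ gives
\[
\frac{(r+1)r}{m(m-1)}Z_P+Z_Q\le\frac{r+1}mZ_{PQ}.
\]
Multiplying by $m/(r+1)\ge1$ shows that $\theta Z_P+Z_Q\le Z_{PQ}$.

Suppose $\ell<d$. The vector $c=\one_P/m+\one_Q/r$ is orthogonal to $\sigma$, so $c^\top(X^*-X)c\le0$. This reads $\frac rmZ_P+\frac mrZ_Q\le Z_{PQ}$, which again suffices.
\end{proof}

We next compare the margins of a random hyperedge with the sum $S$.

\begin{lemma}\label{lem:sample}
Let $H$ be the sum of $k$ draws without replacement from $N-1$ plus signs and $N$ minus signs. Define $H_0$ in the same way with $N-1$ signs of each kind. Fix $L>0$. Uniformly over $0\le t\le L/k$, we have $\E\chi_2(tS)\asymp t\sqrt k$ and, for $\chi\in\{\chi_1,\chi_2\}$,
\begin{enumerate}
\item[(i)] $\E\chi(-tH)\le(1+o(1))\E\chi(tS)$;
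\item[(ii)] $\E\chi(-tH_0)\ge(1-o(1))\E\chi(tS)$, provided that $k=o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[-L,L]$ we have $\chi_1(x)\asymp x^2$ and $\chi_2(x)\asymp x_+$. Also $\E S^2=k$, $\E S^4\le3k^2$ and $\E S_+\asymp\sqrt k$. This gives the first claim, and also
\begin{equation}\label{eq:L2}
(\E\chi(tS)^2)^{1/2}\lesssim\E\chi(tS).
\end{equation}
Drawing with replacement can only increase the mean of a convex function of the sum \cite[Theorem 4]{Hoe63}. The resulting $k$ independent signs have a density with respect to uniform signs, and its $L^2$ distance from $1$ is $((1+(n-1)^{-2})^k-1)^{1/2}=o(1)$. Cauchy--Schwarz and \eqref{eq:L2} give (i).

For an urn with $n-2$ balls of two colors, $k$ draws with and without replacement differ by $O(k/n)$ in total variation \cite[Theorem 4]{DF80}. So we may couple $-H_0$ and $S$ to agree w.h.p. As $\chi\ge0$, Cauchy--Schwarz and \eqref{eq:L2} give (ii).
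\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Choose $L=L(\eps)$ with $(1-e^{-L})(1+\eps)>1+\eps/2$. Since $B$ is nondecreasing, replacing $t$ by $\min(t,L/k)$ in the definition of $\Lambda$ loses at most a factor $1-e^{-L}$. Hence some $t\in(0,L/k]$ satisfies
\begin{equation}\label{eq:t}
a(1-e^{-kt})\ge(1+\eps/2)(\log n+B(t)).
\end{equation}
In particular $a\ge\log n$. Since $\chi(x)\ge x_+^2/2$, we also get $\mu t\ge\log n+bkt^2/4\ge t\sqrt{bk\log n}$. As $a\le\Delta\le a+b$, the inequalities \eqref{eq:scales} follow.

For the entry adversary, $D_i$ is the sum of $h_i(e)$ over the hyperedges of $G$ through $i$. Moreover $\E D_i+p'=N(p'-q')=N(p-q)\binom{N-2}{k-1}\ge\mu$. Independence and $\log(1+x)\le x$ give
\[
\log\E e^{-t(D_i+p')}\le-t\mu+\sum_{e\ni i}p_e\chi_1(-th_i(e))=-a(1-e^{-kt})+b\,\E\chi_1(-tH).
\]

For the two-stage adversary, a pure hyperedge contributes $k$ to $D_i$. A mixed hyperedge with $h_i(e)<0$ contributes $h_i(e)$. In a mixed hyperedge with $h_i(e)\ge0$, the vertex $i$ is on the strictly larger side, and the contribution is $(m-1)\theta-r$. This is $0$ if $\ell\ge d$ and at least $-1$ otherwise. Thus
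\[
\log\E e^{-t(D_i+p')}\le-a(1-e^{-kt})+b\,\E\chi_2(-tH)+b(e^t-1)\one\{\ell<d\}.
\]
By Lemma~\ref{lem:sample}, $b(e^t-1)\lesssim B(t)/\sqrt k$, with a constant depending only on $L$. Choose $d_0(\eps)$ so that $b(e^t-1)\le\eps B(t)/8$ whenever $d>d_0$.

In both cases, Lemma~\ref{lem:sample}(i) bounds the logarithm by $-a(1-e^{-kt})+(1+\eps/4)B(t)$ for large $n$. Also $t\mu\le(1+L)a(1-e^{-kt})$. Choose $\eta>0$ with $(1-\eta(1+L))(1+\eps/2)\ge1+\eps/4$. Markov's inequality and \eqref{eq:t} give
\[
\Pp(D_i+p'\le\eta\mu)\le n^{-1-\eps/4},
\]
and a union bound over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
Fix $v\in V_-$ and disjoint sets $F_1,F_2\subseteq V_+$ of size $\lfloor N/2\rfloor$, and let $\delta=1/\lfloor N/2\rfloor$. Assign the unit vectors $(1-\delta,\sqrt{2\delta-\delta^2})$ to $F_1$ and $(1-\delta,-\sqrt{2\delta-\delta^2})$ to $F_2$. Assign $(1,0)$ to $v$ and $(\sigma_i,0)$ to every other vertex $i$. These vectors sum to zero, so their Gram matrix $X$ is feasible for $\SDP_1$.

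Let $\phi_e=\frac12\ip{K^e}{X^*-X}$. Delete the mixed hyperedges with $\phi_e>0$, and let $\Phi$ be the sum of $\phi_e$ over the remaining hyperedges. We need $\Phi<0$. Put $\bar h_i(e)=k$ for pure $e$ and $\bar h_i(e)=\min(h_i(e),0)$ for mixed $e$. Then
\[
\gamma:=\sum_{e\ni i}p_e\bar h_i(e)=2^{-k}k(\alpha-\rho_d\beta+o(1))\log n .
\]

If $v\in e$, then $\phi_e=2h_v(e)+O(\delta)$. These sets contribute $2\gamma+o(1)$ to $\E\Phi$. All other sets have $\phi_e=O(\delta)$, so those through the possible leftover vertex of $V_+$ contribute $o(1)$. For the rest, write $m_j=|e\cap F_j|$ and $m=m_1+m_2$. Then
\[
\phi_e=\delta Y+O(\delta^2),\qquad Y=4m_1m_2-m(d-m).
\]
For a uniform $e$ with given $m$, the variable $m_1$ is asymptotically $\mathrm{Bin}(m,1/2)$. Under this limit law, $\E Y=m(2m-d-1)=\sum_{i\in e\cap V_+}h_i(e)$. For mixed $e$, Jensen's inequality gives $\E\min(Y,0)\le\sum_{i\in e\cap V_+}\bar h_i(e)$. This is strict for $m=d-1$: the right side is then zero, while $Y<0$ when $m_1=0$. Since $\delta N\to2$, summing gives
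\[
\E\Phi\le4\gamma-(c_d\beta-o(1))\log n
\]
for some $c_d>0$ depending only on $d$. Also $\operatorname{Var}\Phi=O(\log n)$. If $\alpha/\beta$ is slightly above $\rho_d$, then $J>0$ and, by Chebyshev's inequality, $\Phi<0$ w.h.p. Scaling $\alpha$ and $\beta$ together makes $J$ arbitrarily large.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}: Analysis of the Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Condition on $\sigma$. On $[0,C]$, both $(w-1)^2$ and $w\log^2w$ are at most a constant times $w\log w-w+1$. Their integrals against $\nu$ are therefore $O(\log n)$.

For a given pair $(u,v)$, let $L_{u|v}$ and $L_{v|u}$ be the likelihood ratios of the two tilted links. The mixture has density $N^{-2}\sum_{u,v}L_{uv}$, where $L_{uv}=L_{u|v}L_{v|u}$. Let $\bar L_{uv}$ equal $L_{uv}$ if both factors are at most $n^{1-\delta/2}$, and zero otherwise. Under the tilted law, $\log L_{u|v}$ has mean equal to the cost and variance $\int w\log^2w\,d\nu=O(\log n)$. Chebyshev's inequality gives $\E\bar L_{uv}=1-o(1)$, where $\E$ refers to the untilted law.

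If $L$ and $L'$ are the likelihood ratios for multiplying a Poisson intensity by $\omega$ and $\omega'$, then $\E LL'=\exp\int(\omega-1)(\omega'-1)$. Two links with distinct centers can share only sets that contain both centers. By symmetry, the sets through any given vertex of $\Omega_+\cup\Omega_-$ carry at most a fraction $k/(N-1)$ of $\int(w-1)^2d\nu$. By Cauchy--Schwarz, each such pair of links contributes $O(k\log n/n)=o(1)$ to the exponent.

It follows that $\E\bar L_{uv}\bar L_{u'v'}\le1+o(1)$ for disjoint pairs. If the pairs share one vertex, bound one of its two factors by $n^{1-\delta/2}$. The remaining centers are distinct, so the expectation is at most $(1+o(1))n^{1-\delta/2}$. For equal pairs it is at most $n^{2-\delta}$. Hence $Y=N^{-2}\sum_{u,v}\bar L_{uv}$ satisfies $\E Y\to1$ and $\E Y^2\le1+o(1)$, so $Y\to1$ in $L^1$. The mixture density is at least $Y$ and has mean one, so it also tends to $1$ in $L^1$.
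\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Let $M=|\Omega|$, and choose $\delta>0$ with $(1-\delta)^3(1+\eta)\ge1$. Sample the sets $g_i$, and give the $i$th set $s_i'-s_i$ slots. In each of $T$ steps, choose an unused slot uniformly, and add to its owner a uniform element that the owner does not yet contain. Conditioning on the order of the slots shows that the final sets $g_i'$ have the law in (ii).

Call a step \emph{regular} if, just before it, each $x\in\Omega$ belongs to the owners of at most a fraction $\delta$ of the unused slots. In a regular step, each $x$ is added with conditional probability at least $(1-\delta)/M$. We can therefore realize the process as follows. Take independent uniform points $z_1,z_2,\dots\in\Omega$ and independent $\mathrm{Bernoulli}(1-\delta)$ variables $c_1,c_2,\dots$, all independent of the initial sets. If step $\tau$ is regular and $c_\tau=1$, the element added is $z_\tau$. Otherwise it is drawn so as to give the step its correct law. The slot is then drawn from its conditional law given the element.

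Build $f_1,f_2,\dots$ one after another by reading the points $z_\tau$ with $c_\tau=1$, skipping any point already in the current set. These are independent uniform $k$-sets, independent of the $g_i$, as (i) requires. Each index $\tau$ supplies a point with conditional probability at least $(1-\delta)(1-k/M)$. So w.h.p.\ the first $\lfloor(1-\delta)T\rfloor$ indices supply at least $(1-\delta)^3T\ge km$ points. If those steps are all regular, each point of $f_1,\dots,f_m$ is added at its own step, and the desired inequality holds.

Before each of those steps, at least $\delta T$ slots are unused. So they are all regular if
\[
\sum_i(s_i'-s_i)\one\{x\in g_i'\}\le\delta^2T\qquad\text{for every }x\in\Omega.
\]
The left side is a sum of independent terms in $[0,k]$ with total mean at most $Tk/M$. By the Chernoff bound, it exceeds $\delta^2T$ with probability at most $(ek/(\delta^2M))^{\delta^2T/k}$. This is $n^{-\omega(1)}$, because $k/M\to0$ and $T/k\ge c\log n$. A union bound over $x$ completes the proof.
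\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Since $p^2\le p\Delta\to0$, the signal in a link has total intensity $a_0=(1+o(1))a$. Similarly $b_0:=\lambda_q\binom{n-2}k=(1+o(1))b$.

Suppose first that $a\le(1-\eps/4)\log n$. Take $w=0$ on signal and $w=1$ on noise, at cost $a_0$. For the entry adversary, $\mathcal Q_+=\mathcal Q_-$. The two-stage adversary discards every particle. In both cases we can take $R^+=R^-$. From now on, let $a>(1-\eps/4)\log n$.

\emph{The tilt.} For $t\ge0$, take $w=e^{-kt}$ on signal. On noise, take $w=e^{-th}$ for the entry adversary and $w=e^{th_-}$ for the two-stage adversary. In both cases
\[
B_0(t):=\int_{\text{noise}}(w-1)\,d\nu=b_0\,\E\chi(-tH_0).
\]
Let $\eta=\eps/4$ and $\psi(t)=(1+\eta)a_0(1-e^{-kt})-B_0(t)$. The hypothesis says that $a(1-e^{-kt})\le(1-\eps)(\log n+B(t))$ for all $t$. By Lemma~\ref{lem:sample}(ii), for each fixed $L'$ and large $n$,
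\begin{equation}\label{eq:psi}
\psi(t)\le(1-\eps/2)\log n\le(1-\eps/4)a\qquad\text{for }0\le t\le L'/k.
\end{equation}
Fix $L$ with $(1+\eta)(1-e^{-L})>1$. Then \eqref{eq:psi} gives $B_0(L/k)\ge\eps a/4$. By convexity, $B_0(t)\ge2a$ for $t\ge8L/(\eps k)$, and hence $\psi(t)<0=\psi(0)$ there. So $\psi$ has a maximizer $t\in[0,8L/(\eps k)]$, which we now fix. The tilt is then bounded in terms of $\eps$. Moreover, $\psi'(t)\le0$ and $t\psi'(t)=0$. Using $xe^{-x}\le1-e^{-x}$, the cost is
\begin{align*}
a_0(1-e^{-kt}-kte^{-kt})+tB_0'(t)-B_0(t)
&=a_0(1-e^{-kt}+\eta kte^{-kt})-B_0(t)\\
&\le\psi(t)\le(1-\eps/2)\log n.
\end{align*}

\emph{The sizes.} The two-stage adversary discards the noise particles with $h>0$. For either adversary, the retained noise has the same total intensity under $\mathcal Q_+$ and $\mathcal Q_-$, so we use the same number of particles in both. Let $s_i$ and $s_i'$ be the numbers of vertices that the $i$th one has in $\Omega_+$ under the two laws.

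We can draw the pairs $(s_i,s_i')$ independently with $s_i\le s_i'$. For the entry adversary, this holds because the likelihood ratio $e^{2t(2s-k)}$ of the two size distributions is nondecreasing in $s$. For the two-stage adversary, $s_i\le k/2$, and we take $s_i'=k-s_i$. In both cases $s_i'$ has the law of $k-s_i$, and the margin under $\mathcal Q_+$ is $h=2s_i-k$. Thus $T=\sum_i(s_i'-s_i)$ satisfies
\[
\E T=\int_{\text{retained noise}}(-h)\,w\,d\nu=B_0'(t)\ge(1+\eta)kA,\qquad A:=a_0e^{-kt}\gtrsim\log n .
\]
As $T$ is compound Poisson with jumps in $[0,k]$, we have $\operatorname{Var}T\le k\,\E T$. Use the same number $m\sim\mathrm{Poisson}(A)$ of signal particles in both links. By Chebyshev's inequality, w.h.p.\ $m\gtrsim\log n$ and $T\ge(1+\eta/2)km$.

\emph{The sets.} Given these sizes, the parts of a link's particles in $\Omega_+$ and in $\Omega_-$ must be independent uniform subsets. The signal lies in $\Omega_+$ under $\mathcal Q_+$ and in $\Omega_-$ under $\mathcal Q_-$. Apply Lemma~\ref{lem:absorb} on $\Omega_+$, with family (i) for $\mathcal Q_+$ and family (ii) for $\mathcal Q_-$. Apply it independently on $\Omega_-$, with the roles reversed and sizes $k-s_i'\le k-s_i$. This gives \eqref{eq:order} w.h.p. If the sizes violate the hypotheses of that lemma, use any coupling. The discarded particles are sampled independently.
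\end{proof}

\section{Spectral norm concentration for growing hyperedge size}\label{app:norm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
We may assume that $n$ is large. For distinct $i,j\in e$, the weight $U^e_{ij}$ lies in $[0,1]$ and depends only on $\sigma_i$, $\sigma_j$ and $|e\cap V_+|$. We use no other property of the weights.

Let $M=U-\E U$ and $R=\max_{i,\pm}|\sum_{j\in V_\pm}M_{ij}|$. Each of these sums consists of independent centered terms, one per hyperedge, that are bounded by $k$ and have total variance at most $k^2\Delta$. Bernstein's inequality gives $\E R\lesssim k\sqrt{\Delta\log n}$.

\emph{Step 1: random matchings.} Choose independent uniform maximum matchings of $V_+$ and of $V_-$, and write $i'$ for the partner of $i$. For distinct matched pairs $\pi=(i,i')$ and $\tau=(j,j')$, oriented arbitrarily, set
\[
\widehat M_{\pi\tau}=M_{ij}-M_{i'j}-M_{ij'}+M_{i'j'},\qquad\widehat M_{\pi\pi}=0.
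\]
Writing $\E'$ for the average over the matchings, we claim that
\begin{equation}\label{eq:match}
\|\Pi M\Pi\|\lesssim\E'\|\widehat M\|+R/n.
\end{equation}
Let $x$ be a unit vector with zero sum on each community. Put $y_\pi=x_i-x_{i'}$, so that $\|y\|^2\le2$. Let $\mathcal E_{ij}$ be the event that $i$ and $j$ lie in two different matched pairs. For communities $V,V'$, possibly equal,
\begin{equation}\label{eq:block}
\Big|\sum_{i\in V,\,j\in V'}M_{ij}\,\E'\big[(x_i-x_{i'})(x_j-x_{j'});\mathcal E_{ij}\big]\Big|
=\Big|\E'\sum_{\pi\subseteq V,\,\tau\subseteq V'}\widehat M_{\pi\tau}y_\pi y_\tau\Big|\le2\,\E'\|\widehat M\|.
\end{equation}
Within a block, $\Pp(\mathcal E_{ij})$ is the same for all $i\ne j$, and it is at least $1/2$. If $V\ne V'$, the mean of $(x_i-x_{i'})(x_j-x_{j'})$ given $\mathcal E_{ij}$ is $(\frac N{N-1})^2x_ix_j$. If $V=V'$, then $(i',j')$ is a uniform pair of distinct vertices of $V\setminus\{i,j\}$, and that mean is
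\[
\frac{N-1}{N-3}\,x_ix_j+\frac{(N-1)(x_i^2+x_j^2)-\sum_{z\in V}x_z^2}{(N-2)(N-3)}.
\]
Summed against $M_{ij}$, the second term gives $O(R/n)$. So \eqref{eq:block} bounds the contribution of each block to $x^\top Mx$ by $4\E'\|\widehat M\|+O(R/n)$. This proves \eqref{eq:match}.

\emph{Step 2: independent signs.} Fix the matchings. The operation $M\mapsto\widehat M$ annihilates $\E U$. Hence $\widehat M=\sum_eA_e\widehat{U^e}$, where $A_e$ indicates that $e\in G$. For $\pi\ne\tau$, the $(\pi,\tau)$ entry of $\widehat{U^e}$ is a weight in $[0,1]$ times $\xi_e(\pi)\xi_e(\tau)$, where $\xi_e(\pi)=\one\{i\in e\}-\one\{i'\in e\}$.

A convex function $\varphi$ satisfies $\varphi(z)\ge\varphi(0)+z(\varphi(1)-\varphi(0))$ at every integer $z\ge0$. So replacing the $A_e$, one at a time, by independent $\mathrm{Poisson}(p_e)$ numbers of particles can only increase $\E\|\widehat M\|$. We make this replacement.

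The rates and weights are invariant under the group generated by the swaps $i\leftrightarrow i'$. Condition on the number of particles in each orbit of this group. The particles are then independent and uniform in their orbits. Consequently the supports of their vectors $\xi_e$ are fixed, and all nonzero coordinates are independent uniform signs.

The supports define a bipartite graph between matched pairs and particles. Each particle has degree at most $d$. Let $\Delta'$ be one plus the largest degree of a pair. These degrees are Poisson with mean at most $2\Delta$. Since $\Delta\ge\log n$, we have $\E\Delta'\lesssim\Delta$.

\emph{Step 3: counting walks.} We follow the comparison method of \cite{BvH16,CHZ22}. Let $\kappa=\lceil\log n\rceil$. The conditional mean of $\tr\widehat M^{2\kappa}$ is at most the number of closed walks $\pi_1e_1\pi_2\cdots e_{2\kappa}\pi_1$ in which consecutive pairs differ and each edge is used an even number of times. Define the \emph{shape} of a walk by relabeling its pairs and its particles in order of first appearance. A shape with $s$ pairs and $r$ particles occurs at most $nd^{s-1}(\Delta')^r$ times.

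Let $n_1=d+2\kappa$ and $n_2=\Delta'+2\kappa$. As $s,r\le2\kappa$, the same shape occurs at least $d^s(\Delta')^r$ times in the complete bipartite graph with sides $n_1$ and $n_2$. The number of admissible walks in that graph is exactly $\E\tr(\Xi\Xi^\top-n_2\mathrm{Id})^{2\kappa}$, where $\Xi$ is an $n_1\times n_2$ matrix of independent signs. Conditionally, therefore,
\[
\E\|\widehat M\|\le(nn_1)^{1/(2\kappa)}\big(\E\|\Xi\Xi^\top-n_2\mathrm{Id}\|^{2\kappa}\big)^{1/(2\kappa)}.
\]
By \cite[Theorem 4.6.1]{Ver18}, for every $z\ge0$, with probability at least $1-2e^{-z}$,
\[
\|\Xi\Xi^\top-n_2\mathrm{Id}\|\lesssim\sqrt{n_2(n_1+z)}+n_1+z.
\]
Integrating and using $\kappa\le n_1$, the conditional mean of $\|\widehat M\|$ is $O(\sqrt{n_1n_2}+n_1)$. Averaging over $\Delta'$ gives $\E\|\widehat M\|\lesssim\sqrt{\Delta(d+\log n)}+d$. Finally $\E R/n\lesssim\sqrt{\Delta\log n}$, so \eqref{eq:match} proves the theorem.
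\end{proof}

\end{document}
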